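# Re-Scoring in Few Rounds: A Square-Root Law for KV Cache Access via Contiguous Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

RefineKV approximates attention by keeping one representative for each low-risk cluster of the key–value (KV) cache and expanding the others. Its authors suggest arranging the clusters in a hierarchy and re-scoring them over a few rounds. We determine how far these extensions can go, in the worst case, for one head and one query on $N$ tokens. The benchmark is the smallest dyadic partition on which the RefineKV error bound is at most $\varepsilon V_{\max}$, where $V_{\max}$ is the largest value norm and $\varepsilon\le1/25$. For every fixed $r$, a deterministic $r$-round decoder reaches error $5\varepsilon V_{\max}$ while reading $N^{\alpha_r+o(1)}$ times as many clusters as this benchmark. The exponents are $\alpha_r=1,1,\frac23,\frac47,\frac{12}{23},\dots$, and $\alpha_r\sim1/\sqrt r$. They are optimal in dimension $d\ge25\log_2N+1$, even for randomized decoders with error $V_{\max}/2$. The lower bound allows arbitrary summaries on any fixed family of contiguous clusters, provided the summaries covering any one token total $N^{o(1)}$ bits. If the softmax normalizer is given within a factor of four and $\varepsilon\le1/(25r)$, the optimal exponent for error $V_{\max}/2$ falls to $1/r$.

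## 1 Introduction

Long-context decoding is limited by how much of the KV cache each query reads. RefineKV (Lian et al., 2026) reduces this traffic by splitting the cache into contiguous clusters and scoring each with its term in a bound on the attention error. Only the risky clusters are expanded. However, the method scans every cluster summary, so its cost stays linear in the context length.

Lian et al. name three possible improvements. A hierarchy would let one summary dismiss a large region. Re-scoring would account for the change in the softmax normalizer after an expansion, and they suggest limiting it to a few rounds. Better summaries would tighten the scores. This raises a question: *with all three improvements, how close can a decoder come to reading only the clusters that the error bound needs?*

Splitting the depth of a binary hierarchy evenly among $r$ rounds suggests an overhead of $N^{1/r}$. We show that this is the right answer when the normalizer is approximately known. When it is unknown, the decoder cannot tell how many reads it can afford until it has followed its current search paths to their ends. The optimal worst-case overhead then becomes $N^{\alpha_r+o(1)}$, with $\alpha_r\sim1/\sqrt r$. We determine $\alpha_r$ exactly for every fixed $r$.

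The upper bound is deterministic, uses RefineKV's own summaries, and loses a factor of five in the error tolerance. The lower bound is unconditional and holds in logarithmic dimension. It covers every choice of compact summaries on fixed contiguous clusters, and the decoder need not certify its answer. Within this class, no improvement of the risk score or of the deviation bound can lower the exponent.

## 2 Motivation: From One-Shot Scoring to Rounds

Consider one head with $N=2^h$ entries $(k_i,v_i)$, where $h\ge2$, and a query $q\in\mathbb R^d$. Write

$$s_i=\frac{q^\top k_i}{\sqrt d},\qquad Z=\sum_ie^{s_i},\qquad o=\frac1Z\sum_ie^{s_i}v_i,\qquad V_{\max}=\max_i\|v_i\|_2>0 .$$

The RefineKV summary of a cluster $C$ holds the mean key $\bar k_C$, the mean value $\bar v_C$, the largest value norm $V_C$, and the coordinate-wise bounding box of the keys. Let $s_C=q^\top\bar k_C/\sqrt d$ and $\hat z_C=|C|e^{s_C}$. Let $\delta_C$ be the maximum of $|q^\top k/\sqrt d-s_C|$ over the box. For a partition $F$, put

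$$\hat Z_F=\sum_{C\in F}\hat z_C,\qquad \hat o_F=\frac1{\hat Z_F}\sum_{C\in F}\hat z_C\bar v_C .$$

Equation 4 of Lian et al. states that $\|o-\hat o_F\|_2\le\mathcal R(F)$, where

$$\mathcal R(F)=2V_{\max}\frac{\sum_{C\in F}\hat z_C(\cosh\delta_C-1)}{\sum_{C\in F}\hat z_C\cosh\delta_C}+\frac2{\hat Z_F}\sum_{C\in F}\hat z_CV_C\tanh\frac{\delta_C}2 .\tag{1}$$

An expanded token is a singleton cluster, for which $\delta_C=0$.

The first question is: *what would ideal hierarchical re-scoring read?* The dyadic intervals of $\{1,\dots,N\}$ form a binary tree of depth $h$. We call them *nodes*, and call a partition into nodes a *cut*. The benchmark is

$$\mathrm{OPT}=\min\{|F|:F\text{ is a cut and }\mathcal R(F)\le\varepsilon V_{\max}\}.$$

It depends on both the cache and the query. Throughout, $0<\varepsilon\le1/25$.

The second question is: *which methods should a lower bound cover?* A *contiguous scheme* fixes a family of intervals, called clusters, that includes all singletons. Clusters may overlap and need not be dyadic. Reading a singleton returns its KV entry. Reading any other cluster $C$ returns a summary of $S_C$ bits, which is an arbitrary function of the entries in $C$, computed before the query arrives. The scheme has *load* $S\ge1$ if

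$$\sum_{C\ni i,\ |C|>1}S_C\le S\qquad\text{for every token }i .$$

An *$r$-round decoder* sees $q$, reads $r$ batches of clusters, and outputs $\hat o$. Each batch may depend on all earlier answers. Computation is free, and the scheme and decoder may share random coins. The decoder is *accurate* if, on every input, $\|\hat o-o\|_2\le V_{\max}/2$ with probability at least $2/3$. It has *overhead* $c\ge1$ if, on every input, it reads at most $c\cdot\mathrm{OPT}$ clusters in expectation.

## 3 Deciding How Far to Look Ahead: From Budgets to an Exponent

### 3.1 Budget Chains

The following picture motivates the exponent. Suppose that by round $t$ a decoder with overhead $N^\alpha$ has learned that $\mathrm{OPT}\gtrsim N^{x_t}$. It can then afford $N^{x_t+\alpha}$ reads. To learn that $\mathrm{OPT}\gg N^x$, it may have to follow $N^x$ paths from depth $xh$ to the leaves, because any one of them could end in a token that dominates $Z$. Round $t$ advances each path by about $(x_t+\alpha-x)_+h$ levels.

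Accordingly, an *$(r,\alpha)$-chain* is a sequence $0\le x_1\le\dots\le x_{r+1}$ such that

$$x_j+\sum_{t<j}(x_t+\alpha-x_j)_+\le1\qquad(1\le j\le r+1).\tag{2}$$

Let $\alpha_r$ be the largest $\alpha\ge0$ for which a chain exists. The case $j=2$ forces $\alpha\le1$, so the maximum is attained by compactness.

**Proposition 1 (Square-root law).** For every $r\ge1$,

$$\frac1{\sqrt r}\le\alpha_r\le\frac1{\sqrt{r+2}-1}.$$

The first five values are $1,\ 1,\ 2/3,\ 4/7,\ 12/23$.

The proof, in Appendix C, compares areas. Each round covers a triangle of area $\alpha^2/2$, and the rounds together must cover a triangle of area $1/2$.

### 3.2 Main Results

**Theorem 2 (Optimal overhead).** Let $r\ge1$ and $0<\varepsilon\le1/25$.

(a) With RefineKV summaries on all nodes and exact arithmetic, a deterministic $r$-round decoder has error at most $5\varepsilon V_{\max}$ and overhead $16rh\,N^{\alpha_r}$, in every dimension.

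(b) Let $d\ge25h+1$. For every contiguous scheme of load $S$, the overhead of every accurate $r$-round decoder satisfies

$$\boxed{c\ \ge\ \frac{N^{\alpha_r}}{C_0\,r^{16}\,S^2\,h}}$$

where $C_0$ is an absolute constant.

Part (b) uses the scheme only on the finite family of caches in Section 5. On that family, the exact RefineKV summaries have load at most $h^2$. Both parts therefore apply to hierarchical RefineKV itself, and they match up to a factor $(rh)^{O(1)}$.

### 3.3 The Role of the Normalizer

**Theorem 3 (Known normalizer).** Let $r\ge1$ and $0<\varepsilon\le1/25$. Suppose the decoder also receives a number $\tilde Z$, promised only to satisfy $Z\le\tilde Z\le4Z$.

(a) In the setting of Theorem 2(a), a deterministic $r$-round decoder has error at most $12r\varepsilon V_{\max}$ and overhead $4rN^{1/r}$. It is accurate when $\varepsilon\le1/(25r)$.

(b) In the setting of Theorem 2(b), every accurate $r$-round decoder has overhead at least $N^{1/r}/(C_0r^{16}S^2h)$.

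Since $12/23>1/2$, two rounds with this hint asymptotically beat five rounds without it. For many rounds, the gap is quadratic.

**Corollary 4.** Let $\varepsilon\le1/(25h)$. With RefineKV summaries, $O((\log N/\log\log N)^2)$ rounds suffice for an accurate decoder with polylogarithmic overhead. For $d\ge25h+1$, every contiguous scheme of polylogarithmic load needs $\Omega((\log N/\log\log N)^2)$ rounds to achieve this. Given $\tilde Z$, both bounds become of order $\log N/\log\log N$.

*Proof.* For the upper bounds, take $r=\lceil(h/\log_2h)^2\rceil$ and $r=\lceil h/\log_2h\rceil$, respectively. For the lower bounds we may assume $r\le h^2$. Theorem 2(b) and Proposition 1 then give $N^{1/\sqrt r}\le h^{O(1)}$, and Theorem 3(b) gives $N^{1/r}\le h^{O(1)}$. ∎

## 4 Staggered Beams: A Decoder That Attains the Exponent

**Pipeline Overview.** The decoder runs beam searches of widths $1,2,4,\dots$ side by side. Narrow beams look far ahead and finish first. A beam that finishes without certifying its output proves that OPT is large, which justifies a larger budget for the other beams.

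**A Nested Risk Score.** For a node $C$, let $[s_C^-,s_C^+]$ be the intersection of the intervals $[s_{C'}-\delta_{C'},s_{C'}+\delta_{C'}]$ over all nodes $C'\supseteq C$. It contains every logit in $C$. Define

$$\rho_C=|C|\Big[V_C\big(e^{s_C^+}-e^{s_C^-}\big)+V_{\max}\big(e^{s_C^+/2}-e^{s_C^-/2}\big)^2\Big],\qquad\rho(F)=\sum_{C\in F}\rho_C .$$

This score is computable from the summaries of $C$ and its ancestors. It contains no normalizer.

**One Beam.** For $0\le y\le h-1$, beam $y$ builds a cut $F_y$. The only candidate at depth $0$ is the root. At each depth below $h$, the beam keeps the $2^y$ candidates of largest $\rho$, or all of them if there are fewer. The other candidates join $F_y$, and the children of the kept nodes become the next candidates. At depth $h$, all candidates join $F_y$. The beam *passes* if

$$\rho(F_y)\le5\varepsilon V_{\max}\hat Z_{F_y}.\tag{3}$$

**Scheduling the Beams.** Let $a=\lceil\alpha_rh\rceil$. Beam $y$ keeps every node down to depth $y$, so it starts there. In round $t$, let $y_t$ be the index of the narrowest unfinished beam. Advance every unfinished beam $y$ by

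$$\Delta=(y_t+a-y)_+$$

levels, stopping at depth $h$. To do so, read all descendants within $\Delta$ levels of its kept nodes and simulate the beam on them. On a beam's first advance, also read all nodes of depth at most $y$. As soon as a finished beam passes, output $\hat o_{F_y}$.

Appendix A shows that a run lasting more than $r$ rounds would form a chain with $\alpha>\alpha_r$. The next section goes the other way and turns a chain into a hard cache.

## 5 Hard Caches

**Groups and Lanes.** Let $H=h-\lceil\log_2(r+2)\rceil$, and split the cache into blocks of $2^H$ tokens. The first $r+1$ blocks are *groups* $1,\dots,r+1$. The remaining blocks are the *background*. Values are scalars, equal to $+1$ in the groups and $-1$ in the background.

Fix integers $0\le y_1\le\dots\le y_{r+1}\le H-1$. Split group $j$ into $2^{y_j}$ equal nodes, called *lanes*. We view a lane as a binary tree of depth $D_j=H-1-y_j$ whose leaves are pairs of tokens.

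**Addresses and Tags.** In each lane, the root has the empty address. For each string $\zeta$ over $\{\pm1\}$ of length less than $D_j$, an independent fair coin decides which child of the node with address $\zeta$ receives address $(\zeta,+1)$. The other child receives $(\zeta,-1)$.

Fix a set $\mathcal W\subset\{\pm1\}^{24h}$ of $N^2$ vectors whose pairwise inner products have absolute value at most $12h$. Random vectors give such a set, because Hoeffding's inequality bounds the failure probability by $N^4e^{-3h}<1$. In each lane, the pair with address $\zeta$ receives an independent uniform *tag* $W(\zeta)\in\mathcal W$. Its first token has signed tag $\omega=W(\zeta)$ and its second has $\omega=-W(\zeta)$.

**Keys and Queries.** Let $\Gamma=\ln(4N/\varepsilon)$ and $\Lambda=(r+2)\Gamma$. A token in group $j$ has key

$$k=\big(\zeta,\ \omega,\ -j\Gamma-\Lambda D_j/2-2\Lambda\big),$$

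with $\zeta$ padded by zeros to length $h$. Background keys are $(0,0,-\Lambda)$. A query is specified by $\xi\in\{\pm1\}^h$ and $w\in\mathcal W$, and equals

$$q=\sqrt d\,\big(\Lambda\xi/2,\ \Lambda w/(12h),\ 1\big).$$

Any further coordinates are zero. Background logits equal $-\Lambda$. A token in group $j$ has logit

$$-j\Gamma-\Lambda\,\mathrm{dist}(\zeta,\xi_{1..D_j})-\Lambda\Big(2-\frac{\langle w,\omega\rangle}{12h}\Big),\tag{4}$$

where dist is Hamming distance.

The RefineKV summary of a non-singleton node inside a lane is determined by its address. The summary of any other non-singleton node is constant. This proves the load bound $h^2$ stated in Section 3.2.

**Null and Planted Inputs.** Under the null distribution $P_0$, the vectors $\xi$ and $w$ are uniform and independent of each other and of the cache. Under $P_j$, for $1\le j\le r+1$, the cache and $\xi$ are drawn in the same way. We then pick a uniform lane of group $j$ and set $w$ to the tag $W(\xi_{1..D_j})$ of that lane.

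**Lemma 5.** Under $P_0$, we have $o<-1/2$ with probability at least $1-1/(2N)$. Under $P_j$, we always have $o>1/2$ and $\mathrm{OPT}\le8rh\,2^{y_j}$.

A decoder with small overhead therefore cannot spend much more than $c\,2^{y_j}$ reads until it has excluded $P_j$. Appendix B shows that no compact summaries let it exclude $P_j$ before round $j$.

## 6 Related Works

**Certified and Hierarchical KV Access.** Quest (Tang et al., 2024) selects pages with the box bound used in (1). The closest method to our decoder is CANOPY (Lin et al., 2026), which searches a binary tree of key summaries one node at a time. We take from it the idea of intersecting a node's logit interval with its parent's. Its analysis proves soundness, monotonicity and an estimate of the certificate's slack, but does not limit rounds or compare reads with the smallest certificate. Li (2026) certifies attention by sampling and proves a lower bound on value reads when all keys are known.

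**Lower Bounds for Attention.** Liberty et al. (2026) bound the size of attention sketches and coresets. Under the strong exponential time hypothesis, Haverbeck et al. (2026) rule out truly sublinear worst-case decoding after polynomial preprocessing. Our background tokens play the role of their dummy keys. These results concern space or worst-case time. Theorem 2(b) concerns reads relative to the certificate of the given input, and it describes a cost that additional rounds remove.

**Tree Approximation and Limited Adaptivity.** Binev and DeVore (2004) find near-best cuts sequentially for subadditive errors. Lemma A.2 is a beam-search counterpart of their guarantee. Karp and Zhang (1993) parallelize branch-and-bound for a given number of processors. Meißner (2018) and Erlebach et al. (2021) study batched queries to uncertain intervals for selection, sorting and related problems. Spreading a short summary over many independent subproblems is the idea behind round elimination (Miltersen et al., 1998), and we use it in Appendix B.4. To our knowledge, the exponents $\alpha_r$ and their optimality for arbitrary compact summaries are new.

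## 7 Limitations and Future Work

**Worst-case and asymptotic scope.** We analyze one head and one query, and report no experiments. The polynomial loss in Theorem 2(b) makes that bound uninformative at present context lengths.

**Reordering.** The lower bound needs fixed contiguous clusters and small load. It does not cover data-dependent reordering or a large global index. A hash table on the tags would solve our hard family.

**Logit scale.** The logits in (4) have size $O(rh\log(N/\varepsilon))$. For fixed $r$ and $\varepsilon$, Appendix B.5 reduces this to $O(\log N)$ with an arbitrarily small loss in the exponent. The trade-off for smaller logits remains open.

## 8 Conclusion

With compact summaries on fixed contiguous clusters, $r$ rounds of hierarchical re-scoring cost a worst-case factor $N^{\alpha_r+o(1)}$ over the smallest RefineKV certificate, where $\alpha_r\sim1/\sqrt r$. RefineKV's existing summaries attain this exponent. A constant-factor estimate of the normalizer lowers it to $1/r$, which makes predicting the normalizer a natural target for further work.

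## Appendix A: Derivation of the upper bounds

### A.1 Setup

We use two lemmas, proved in A.4.

**Lemma A.1 (Nested risk).**

(i) If $C_1,\dots,C_m$ are disjoint nodes inside a node $C$, then $\sum_i\rho_{C_i}\le\rho_C$.

(ii) Every cut $F$ satisfies $\|o-\hat o_F\|_2\le\rho(F)/Z$ and $Z-\rho(F)/V_{\max}\le\hat Z_F\le Z$.

(iii) If $\mathcal R(F)\le\varepsilon V_{\max}$, then $\rho(F)\le2.05\,\varepsilon V_{\max}Z$.

**Lemma A.2 (Beam comparison).** If $F$ is a cut and $2^y\ge2|F|$, then $\rho(F_y)\le2\rho(F)$.

Relative to a cut $F$, call a node *low* if it lies inside a member of $F$, and *high* otherwise. There are exactly $|F|-1$ high nodes. By Lemma A.1(i), any disjoint family of low nodes has total risk at most $\rho(F)$.

### A.2 Proof of Theorem 2(a)

**Error.** By (3) and Lemma A.1(ii), a passing beam has error at most $5\varepsilon V_{\max}$.

**Wide beams pass.** Suppose $2^y\ge2\,\mathrm{OPT}$. Lemmas A.1(iii) and A.2 give $\rho(F_y)\le4.1\varepsilon V_{\max}Z$. Hence $\hat Z_{F_y}\ge(1-4.1/25)Z=0.836Z$. Since $4.1/0.836<5$, the beam passes. Beam $h-1$ always passes, because its cut consists of singletons and has risk zero.

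**Rounds.** Until the decoder stops, beam $h-1$ is unfinished, so $y_t$ is defined. Suppose it has not stopped after $r$ rounds. Then $y_1\le\dots\le y_{r+1}$. Since beam $y_j$ is unfinished after $j-1$ rounds,

$$y_j+\sum_{t<j}(y_t+a-y_j)_+\le h-1\qquad(1\le j\le r+1).$$

Dividing by $h-1$ gives a chain with $\alpha=a/(h-1)>\alpha_r$, a contradiction.

**Reads.** Round $t$ advances at most $a\le h$ beams. Each costs at most $2^{y+\Delta+1}=2^{y_t+a+1}$ reads. Either $y_t=0$, or beam $y_t-1$ has finished without passing. In both cases $2^{y_t}\le4\,\mathrm{OPT}$. As $2^a\le2N^{\alpha_r}$, the total is at most $16rhN^{\alpha_r}\,\mathrm{OPT}$. ∎

### A.3 Proof of Theorem 3(a)

Let $m=\lceil h/r\rceil$, and start with the root active. In each round, read the active nodes and their descendants within $m$ levels. Among the descendants at the new depth, retire as many as possible, in increasing order of $\rho$, subject to a total risk of at most $3\varepsilon V_{\max}\tilde Z$ in this round. The others become the active nodes.

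Relative to an optimal cut, the low nodes at the new depth fit within this allowance, by Lemma A.1(iii). So at least as many nodes retire as there are low nodes, and fewer than OPT stay active. Each round therefore costs at most $2^{m+1}\mathrm{OPT}\le4N^{1/r}\mathrm{OPT}$ reads.

Singletons have risk zero, so after at most $r$ rounds the retired nodes form a cut $F$. It satisfies $\rho(F)\le12r\varepsilon V_{\max}Z$. Output $\hat o_F$ and apply Lemma A.1(ii). ∎

### A.4 Proof of technical lemmas

*Proof of Lemma A.1.* (i) Passing to a descendant cannot increase $V_C$ or enlarge $[s_C^-,s_C^+]$. Hence it cannot increase $\rho_C/|C|$.

(ii) Fix $C$, and put $\mu=e^{s_C^-}$ and $\nu=e^{s_C^+}$. Let AM, GM and HM be the arithmetic, geometric and harmonic means of $\{e^{s_i}\}_{i\in C}$, so that $\mathrm{GM}=e^{s_C}$. Every $x\in[\mu,\nu]$ satisfies $x+\mu\nu/x\le\mu+\nu$. Averaging gives the inequality of Shisha and Mond (1967):

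$$0\le\mathrm{AM}-\mathrm{GM}\le\mathrm{AM}-\mathrm{HM}\le\mu+\nu-\frac{\mu\nu}{\mathrm{HM}}-\mathrm{HM}\le(\sqrt\nu-\sqrt\mu)^2 .$$

Summing over clusters yields

$$0\le Z-\hat Z_F\le\sum_{C\in F}|C|\big(e^{s_C^+/2}-e^{s_C^-/2}\big)^2,$$

which proves the bounds on $\hat Z_F$. For the error, use the identity

$$Z(o-\hat o_F)=\sum_{C\in F}\sum_{i\in C}(e^{s_i}-e^{s_C})v_i-(Z-\hat Z_F)\hat o_F .$$

Since $|e^{s_i}-e^{s_C}|\le e^{s_C^+}-e^{s_C^-}$ and $\|\hat o_F\|_2\le V_{\max}$, the right side has norm at most $\rho(F)$.

(iii) For $\delta\ge0$,

$$\sinh\delta=(\cosh\delta-1)+(1-e^{-\delta})\le(\cosh\delta-1)+2\tanh(\delta/2).$$

Because $[s_C^-,s_C^+]\subseteq[s_C-\delta_C,s_C+\delta_C]$, it follows that

$$\rho_C\le2\hat z_C\big[V_C\sinh\delta_C+V_{\max}(\cosh\delta_C-1)\big]\le4\hat z_C\big[V_{\max}(\cosh\delta_C-1)+V_C\tanh(\delta_C/2)\big].$$

Let $M=\sum_{C\in F}\hat z_C\cosh\delta_C\ge\hat Z_F$. Comparison with (1) gives $\rho(F)\le2M\mathcal R(F)\le2\varepsilon V_{\max}M$. The first term of (1) also gives $1-\hat Z_F/M\le\varepsilon/2$. Thus $M\le Z/0.98$, and $2/0.98<2.05$. ∎

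*Proof of Lemma A.2.* The low members of $F_y$ have total risk at most $\rho(F)$. A high member is not a singleton, so it was rejected in favor of $2^y$ kept nodes of the same depth. At least $2^y-|F|\ge|F|$ of those are low, so its risk is at most $\rho(F)/|F|$. There are fewer than $|F|$ high members. ∎

## Appendix B: Derivation of the lower bounds

### B.1 Setup

*Proof of Lemma 5.* Under $P_0$, with probability at least $1-1/(2N)$, the vector $w$ differs from every tag in the cache. By (4), every token of value $+1$ then has logit at most $-\Lambda-\Gamma$. Their total mass is at most $Ne^{-\Gamma}=\varepsilon/4$ times the background mass, so $o<-1/2$.

Under $P_j$, the planted token has logit $-j\Gamma\ge-\Lambda+\Gamma$. The background has at most $\varepsilon/4$ times its mass, so $o>1/2$.

To bound OPT, build a cut $F$ as follows. In each lane of groups $1,\dots,j$, follow the path whose addresses are prefixes of $\xi$. Take the siblings along this path and the two tokens of its final pair. Take every other block whole. Then

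$$|F|\le(r+1)h2^{y_j}+2(r+2)\le8rh\,2^{y_j}.$$

Singletons and background blocks have $\delta_C=0$. In any other $C\in F$, each key coordinate is either constant or equal to $+1$ and $-1$ equally often. The mean key is thus the center of the box, and $s_C+\delta_C$ is the largest logit on the box. By (4), this is at most $-(j+1)\Gamma$, since $C$ either has a mismatched address bit or is a later group. Using $\cosh\delta-1+\tanh(\delta/2)\le e^\delta$, we obtain

$$\mathcal R(F)\le\frac{2Ne^{-(j+1)\Gamma}}{\hat Z_F}.$$

The planted token is a singleton of $F$, so $\hat Z_F\ge e^{-j\Gamma}$ and $\mathcal R(F)\le\varepsilon$. ∎

For the rest of this appendix, put

$$\theta=\frac1{64r^2},\qquad g=\Big\lceil\log_2\frac S{\theta^2}\Big\rceil,\qquad K=H-1-g .$$

### B.2 From a chain to a lower bound

**Lemma B.1 (Core Lemma: Unfinished lanes hide their tags).** Let $a$ be an integer, $1\le j\le r+1$ and $0\le k\le r$. Suppose a decoder always requests at most $B_t=\theta^22^{y_t+a-g}$ clusters in round $t$, for each $t\le k$. Suppose also that

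$$y_j+\sum_{t\le k}(y_t+a-y_j)_+\le K.\tag{5}$$

Then every event $\Phi$ determined by the decoder's coins, the query and the answers in the first $k$ rounds satisfies

$$\boxed{P_0(\Phi)\le P_j(\Phi)+(3k+1)\theta .}$$

*Proof of Theorem 2(b).* Let $a=\lfloor\alpha_rK\rfloor-1$. Suppose, for a contradiction, that

$$c\le\frac{\theta^32^{a-g}}{8rh}.\tag{6}$$

Since $c\ge1$, this forces $a>0$ and $K>0$. Take an $(r,\alpha_r)$-chain $(x_j)$, and build the caches of Section 5 with $y_j=\lfloor Kx_j\rfloor$. Then $y_t+a-y_j\le K(x_t+\alpha_r-x_j)$. So (2) implies (5) for every $j$, with $k=j-1$.

Modify the decoder so that it aborts instead of requesting more than $B_t$ clusters in round $t$. For $j\le r$, let $\Phi_j$ be the event that it aborts in round $j$. Let $\Phi_{r+1}$ be the event that it never aborts and outputs a negative number. Each $\Phi_j$ is determined after $j-1$ rounds.

On $\Phi_j$ with $j\le r$, the original decoder reads more than $B_j$ clusters. Markov's inequality, Lemma 5 and (6) give

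$$P_j(\Phi_j)\le\frac{8crh\,2^{y_j}}{B_j}\le\theta .$$

Accuracy gives $P_{r+1}(\Phi_{r+1})\le1/3$. Applying Lemma B.1 to the modified decoder, we find that the original output satisfies

$$P_0(\hat o<0)\le\sum_{j=1}^{r+1}P_0(\Phi_j)\le\frac13+r\theta+(r+1)(3r+1)\theta\le\frac13+\frac9{64}<\frac12 .$$

But accuracy and Lemma 5 give $P_0(\hat o<0)\ge\frac23\big(1-\frac1{2N}\big)>\frac12$. Hence (6) is false.

Finally, $a\ge\alpha_rh-(h-K)-2$ and $2^{h-K}\le12r2^g$, so $2^a\ge N^{\alpha_r}/(48r2^g)$. Since $2^g\le2S/\theta^2$,

$$c>\frac{\theta^32^{a-g}}{8rh}\ge\frac{\theta^7N^{\alpha_r}}{1536\,r^2S^2h}.$$

This is the claim, with $C_0=1536\cdot64^7$. ∎

### B.3 Proof of Theorem 3(b)

Take $a=\lfloor K/r\rfloor$ and suppose that (6) holds, so that again $K>0$. Set every $y_j=0$. Change the last coordinate of the background keys so that the total background mass is $e^{-\Gamma}/2$. Neither the bound on OPT in Lemma 5 nor the proof of Lemma B.1 uses the background logit.

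Group 1 now has one lane. At most one token of value $+1$ has logit $-\Gamma$, and the others have total mass at most $\varepsilon e^{-\Gamma}/4$. The constant hint $\tilde Z=2e^{-\Gamma}$ is therefore always valid. Under $P_1$ we have $o\ge1/3$. Under $P_0$ we have $o\le-1+\varepsilon$ with probability at least $1-1/(2N)$.

Cap the decoder as in B.2. Let $\Phi$ be the event that it aborts or outputs a number below $-1/6$. Accuracy and Markov's inequality give $P_1(\Phi)\le1/3+\theta$, and accuracy gives $P_0(\Phi)>1/2$. Condition (5) holds with $j=1$ and $k=r$, so Lemma B.1 gives

$$P_0(\Phi)\le\frac13+(3r+2)\theta<\frac12 ,$$

a contradiction. The final calculation of B.2 applies with $1/r$ in place of $\alpha_r$. ∎

### B.4 Proof of core lemma

Fix the random coins of the scheme and the decoder. Under $P_j$, let $\lambda$ be the planted lane. Under $P_0$, let $\lambda$ be an independent uniform lane of group $j$. Define

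$$p_0=0,\qquad p_t=p_{t-1}+(y_t+a-y_j)_+ .$$

By (5), $p_k\le D_j-g$. Let $u_t$ be the node of lane $\lambda$ with address $\xi_{1..p_t}$. A round *enters* a node if it requests a cluster contained in that node. Let $G_t$ be the event that none of the first $t$ rounds enters $u_t$. The event $G_0$ always holds.

**What is visible from outside.** Consider a node $u$ specified by its lane and address. Its *inside variables* are the coins and tags of that lane indexed by its address or by extensions of it. All other coins and tags are *outside variables*. The outside variables determine the position of $u$ and every entry not in $u$.

A cluster that meets $u$ without being contained in it must contain the first or the last token of $u$. The summaries of these clusters therefore form a string $A_u$ of at most $2S$ bits. Given the outside variables, the pair $(q,A_u)$ determines the run, up to and including the requests of the first round that enters $u$.

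**Step 1: $P_0(G_{t-1}\setminus G_t)\le3\theta$.** Since $u_t\subseteq u_{t-1}$, on this event round $t$ enters $u_t$. Let $n=B_t/(\theta2^{y_j})$. The lanes are disjoint and $\lambda$ is independent of the run. So, with probability at least $1-\theta$, at most $n$ requests of round $t$ are contained in lane $\lambda$. If $n<1$, this already proves the claim.

Otherwise $\Delta=p_t-p_{t-1}=y_t+a-y_j>g$, and $n=\theta2^{\Delta-g}$. Put $u=u_{t-1}$ and $\zeta=\xi_{p_{t-1}+1..p_t}$. Condition on $\lambda$, on $w$, on the bits of $\xi$ other than $\zeta$, on the outside variables of $u$, and on the coins in the top $g$ levels of $u$. The string $\zeta$ is still uniform and independent of the cache.

For each possible value $\sigma$ of $A_u$ and each $\zeta$, simulate the decoder. Let $L(\sigma,\zeta)$ be the set of nodes $\Delta$ levels below $u$ that it enters in round $t$. Set $L(\sigma,\zeta)=\emptyset$ if it enters $u$ earlier, or if round $t$ makes more than $n$ requests inside the lane. These sets are fixed by the conditioning, and each has size at most $n$.

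Let $X_\sigma$ be the fraction of strings $\zeta\in\{\pm1\}^\Delta$ for which the node with address $\zeta$, relative to $u$, belongs to $L(\sigma,\zeta)$. Group the strings by their first $g$ bits. Different groups depend on disjoint sets of coins. For fixed $\zeta$, the addressed node is uniform among $2^{\Delta-g}$ positions. Hence $X_\sigma$ is an average of $2^g$ independent variables in $[0,1]$, each with mean at most $n/2^{\Delta-g}=\theta$.

By Hoeffding's lemma, $X_\sigma-\mathbb EX_\sigma$ is sub-Gaussian with variance proxy $2^{-g}/4$. There are at most $2^{2S}$ values of $\sigma$. The standard bound on the maximum of sub-Gaussian variables gives

$$\mathbb E\,X_{A_u}\le\mathbb E\max_\sigma X_\sigma\le\theta+\sqrt{\frac{S\ln2}{2^g}}\le2\theta .$$

The left side is the conditional probability that $G_{t-1}$ holds, that round $t$ makes at most $n$ requests inside the lane, and that it enters $u_t$. This proves Step 1. Summing over $t$ gives $P_0(G_k)\ge1-3k\theta$.

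**Step 2: the tag is hidden.** Now put $u=u_k$, $m=D_j-p_k\ge g$ and $\zeta=\xi_{p_k+1..D_j}$. Condition on $\lambda$, on the bits of $\xi$ other than $\zeta$, and on the outside variables of $u$. These have the same law under $P_0$ and $P_j$. The event $\Phi\cap G_k$ is then determined by $(\zeta,A_u,w)$.

Index the tags inside $u$ by relative address. Under $P_j$ we have $w=W(\zeta)$. Under $P_0$, the vector $w$ is uniform and independent of $(\zeta,A_u)$. The Kullback–Leibler divergence of the first law of $(\zeta,A_u,w)$ from the second is

$$2^{-m}\sum_\zeta I\big(W(\zeta);A_u\big)\le2^{-m}I\big((W(\zeta))_\zeta;A_u\big)\le2^{-g}\cdot2S\ln2\le2\theta^2 .$$

The first inequality holds because the tags are independent. By Pinsker's inequality, the two laws are within total variation distance $\theta$. Therefore

$$P_0(\Phi)\le P_0(\Phi\cap G_k)+3k\theta\le P_j(\Phi)+(3k+1)\theta .\qquad∎$$

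### B.5 Logarithmic logits

Fix $0<\eta\le1/2$ and let $\ell=\lceil\eta h\rceil$. Replace $\Lambda$ by $\Lambda/\ell$ in the first block of the query and in the key term $\Lambda D_j/2$. Each address mismatch in (4) now costs $\Lambda/\ell$, so all logits lie in $[-(5+1/\eta)\Lambda,\,0]$.

Only the cut in Lemma 5 changes. In the lanes of groups $1,\dots,j$, split every non-singleton node whose address has fewer than $\ell$ mismatches with $\xi$. Each remaining non-singleton has $\ell$ mismatches, so the bound on its largest box logit is unchanged. Each lane contributes at most

$$h\sum_{i<\ell}\binom hi\le hN^{\mathrm H_2(\eta)}$$

clusters, where $\mathrm H_2$ is the binary entropy. Theorem 2(b) therefore holds on these inputs with $\alpha_r-\mathrm H_2(\eta)$ in place of $\alpha_r$.

## Appendix C: Derivation of the square-root law

Write $b_t=x_t+\alpha$ and $f_j(x)=x+\sum_{t<j}(b_t-x)_+$, so that (2) reads $f_j(x_j)\le1$. Since $f_{j+1}\ge b_j$ everywhere and $f_{j+1}(b_j)=b_j$, a valid prefix $x_1,\dots,x_j$ extends by one term exactly when $b_j\le1$. Define

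$$\Pi_j(x)=\sum_{t\le j:\ x_t\le x}(b_t-x)_+,\qquad\text{so that}\qquad\int_0^\infty\Pi_j(x)\,dx=\frac{j\alpha^2}2 .$$

**Lower bound.** Let $\alpha=1/\sqrt r$. Build a sequence greedily: $x_1=0$, and $x_{i+1}$ is the least $x\ge x_i$ with $f_{i+1}(x)\le1$. Suppose it cannot be extended at some $j\le r$, so that $b_j>1$.

On $[x_i,x_{i+1})$ with $i<j$, minimality gives $\Pi_j(x)=f_{i+1}(x)-x>1-x$. On $[x_j,1]$ we have $\Pi_j(x)\ge b_j-x>1-x$. Integrating gives $j\alpha^2/2>1/2$, which contradicts $j\le r$.

**Upper bound.** Take any $(r,\alpha)$-chain. Then $b_t\le1$ for all $t\le r$, so $\Pi_r$ vanishes outside $[x_1,1]$. For $x$ in this interval, let $j\le r$ be the largest index with $x_j\le x$.

The function $f_j$ is convex, with $f_j(x_j)\le1$ and $f_j(1)=1$. Hence $f_j(x)\le1$, and

$$\Pi_r(x)=f_j(x)-x+(b_j-x)_+\le1-x+\min\{\alpha,1-x\}.$$

Integrating gives $r\alpha^2/2\le1/2+\alpha-\alpha^2/2$. Equivalently, $(r+2)\alpha^2\le(1+\alpha)^2$, which is the claimed bound.

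**First values.** Each $f_j$ is nondecreasing in $\alpha$ and in the earlier terms. So the greedy sequence is termwise smallest, and $\alpha_r$ is the largest $\alpha$ for which it reaches index $r$ with $b_r\le1$. Solving the greedy step gives $b_1=b_2=\alpha$ and

$$b_3=3\alpha-1\ \text{ on }\big[\tfrac12,1\big],\qquad b_4=\frac{7\alpha-2}2\ \text{ on }\big[\tfrac12,\tfrac23\big],\qquad b_5=\frac{23\alpha-6}6\ \text{ on }\big[\tfrac12,\tfrac6{11}\big].$$

Setting $b_r=1$ gives $\alpha_1,\dots,\alpha_5=1,\ 1,\ 2/3,\ 4/7,\ 12/23$. ∎
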